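# Optimal design for data integration under nonignorable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-probability sample that is kept as a certainty stratum can serve as a pilot for a probability sample of the remaining units. Čiginas, Burakauskaitė and Kim (2026) obtained Isaki–Fuller optimality of such a design when one mean and variance model holds in both strata. We drop that requirement and determine what the design achieves under not-missing-at-random (NMAR) selection. Suppose the outcome can change a unit's selection odds by at most a factor $\Gamma$. Then a pilot-based sample of size $n$ is asymptotically at least as precise as the best sample of size $4\Gamma n/(1+\Gamma)^2$ planned with the true means and variances. No model for the remaining units is needed, and the method does not use $\Gamma$. There is no loss at all for a class of NMAR mechanisms of unlimited strength. No design-unbiased strategy, even an adaptive one, can improve the constant. For location–scale pilots and small sampling fractions, one strategy is asymptotically minimax for all $\Gamma$ simultaneously. A two-wave version keeps the guarantee and is fully efficient under any selection mechanism that leaves continuous mean and variance functions.

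**Key words:** anticipated variance; data integration; Godambe–Joshi bound; minimax design; nonignorable selection; sensitivity model.

## 1 Introduction

Administrative files and voluntary samples often cover much of a population at little cost, but the way units enter them is unknown. A design-based remedy is to count the source as completely enumerated and to spend the survey budget on the units it misses. This approach is developed by Hyllienmark and Strandell (2026) and by Čiginas, Burakauskaitė and Kim (2026), hereafter CBK. Its validity does not depend on the selection mechanism.

Its efficiency is less well understood. CBK fit a variance function to the non-probability sample and use it to set the inclusion probabilities. Their Theorem 1 states that this design is asymptotically optimal in the sense of Isaki and Fuller (1982), provided that the same linear mean and power variance model holds in both strata. Selection on the outcome usually changes both functions. The theorem therefore says little about the case that motivates the framework.

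Our first contribution is an *efficiency guarantee* without homogeneity. For each unit outside the pilot, standardize its true mean and standard deviation by the pilot model. If the resulting points lie in a hyperbolic disc of radius $\rho$, the design retains at least the fraction $1/\cosh^2\rho$ of the optimal effective sample size (Theorem 1). The setting of CBK has $\rho=0$, and so do many NMAR mechanisms. A bound $\Gamma$ on the selection odds ratio gives the fraction $4\Gamma/(1+\Gamma)^2$ for every outcome distribution.

Our second contribution is *optimality under NMAR*. We prove a matching lower bound over all design-unbiased strategies, including those that select each unit after seeing the earlier responses (Theorem 2). We then show that a small preliminary wave restores full efficiency under a continuity condition, with no assumption on the strength of selection or on the pilot model (Theorem 3).

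The closest work under a sensitivity model is that of Rosenman and Owen (2021). They allocate a stratified experiment using confounded observational data, by numerically minimizing the worst regret against a default allocation. They treat binary outcomes and leave real-valued outcomes for future work. Our results cover general outcomes, compare with the optimal strategy, and give an explicit value.

Section 2 sets up the problem and reviews earlier work. Sections 3 and 4 describe the method, Section 5 states its properties, and Section 6 concludes. Proofs are in Appendix A.

## 2 Basic setup and review of literature

### 2.1 Setup and notation

The target is $Y=\sum_{i\in U}y_i$, and a vector $\mathbf x_i$ is known for every unit. Let $\delta_i$ indicate membership in the non-probability sample $S_{np}$, of size $n_{np}$. Put $U_1=U\setminus S_{np}$ and $N_1=|U_1|$. Sums, maxima and minima over $i$ run over $U_1$ unless indicated.

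The pairs $(y_i,\delta_i)$ are independent across units, and $\delta_i$ may depend on $y_i$. We write

- $P_i$ for the law of $y_i$ given $\delta_i=1$, with mean $m_i$ and standard deviation $s_i>0$;
- $Q_i$ for the law of $y_i$ given $\delta_i=0$, with mean $\mu_i$ and standard deviation $\sigma_i>0$.

The distribution of the pilot data is determined by the $P_i$ and the $\Pr(\delta_i=1)$, so it carries no information on the $Q_i$. Given the pilot, the values $y_i$, $i\in U_1$, are independent with laws $Q_i$. Expectations concerning $U_1$ are conditional on the pilot, while $O_p$ and $o_p$ refer to the randomness of the pilot. The letter $C$ denotes positive constants that do not depend on the population or sample sizes.

A *strategy* selects a sample $S_p\subset U_1$ one unit at a time and reports an estimator $\hat Y$. Each selection, the decision to stop, and $\hat Y$ may depend on the pilot, on independent random numbers, and on the responses already seen. Conventional designs are special cases. The strategy is *unbiased with budget $n$* if, for every vector of outcomes, its design expectations satisfy $E_p\hat Y=Y$ and $E_p|S_p|\le n$.

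The anticipated variance is $\mathrm{AV}(\hat Y)=E(\hat Y-Y)^2$, averaged over both the design and the outcomes. Our benchmark is

$$
G(n)=\min\Big\{\sum_i\Big(\frac1{p_i}-1\Big)\sigma_i^2:\ 0<p_i\le1,\ \sum_ip_i\le n\Big\}. \tag{1}
$$

This is the bound of Godambe and Joshi (1965) at the Isaki–Fuller probabilities $p_i=\min(1,\sigma_i/\lambda)$. No unbiased strategy with budget $n$ does better (Lemma 5). Poisson sampling with a difference estimator attains it if all $\mu_i$ and $\sigma_i$ are known. We say that a strategy has *efficiency at least $\kappa$* if $\mathrm{AV}(\hat Y)\le\{1+o_p(1)\}G(\kappa n)$.

Let $\omega_i(y)=\Pr(\delta_i=0\mid y_i=y)/\Pr(\delta_i=1\mid y_i=y)$. By Bayes' rule, $dQ_i/dP_i$ is proportional to $\omega_i$, as in the tilting models of Kim and Yu (2011). In the manner of Rosenbaum (1987), we measure nonignorability by a number $\Gamma\ge1$ such that

$$
0<\omega_i(y)\le\Gamma\,\omega_i(y')<\infty\qquad\text{for all }i,\ y,\ y'. \tag{2}
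$$

The case $\Gamma=1$ is missing-at-random (MAR) selection. Condition (2) leaves the dependence on $\mathbf x_i$ unrestricted.

### 2.2 The homogeneous pilot framework and its limitations

CBK assume $\mu_i=m_i=\mathbf x_i^\top\boldsymbol\beta$ and $\sigma_i^2=s_i^2=\sigma_0^2m_i^\gamma$. The assumptions on $(m_i,s_i)$ can be checked on the pilot. Those on $(\mu_i,\sigma_i)$ cannot be checked when the design is chosen.

Several authors study protection against a wrong design model. Bueno and Hedlin (2021) average over a prior on its parameters. Li, Zrnic and Candès (2025) interpolate between model-based and equal probabilities, so as to do no worse than either. Aronow and Lopatto (2026) study minimax unbiased estimation for bounded outcomes. These criteria differ from efficiency relative to (1).

The expression $(1+\Gamma)^2/(4\Gamma)$ is the Kantorovich constant. It is the classical bound on the loss from inexact weights or allocations (Tukey, 1948; Kish, 1976). Under NMAR selection the predictions are wrong as well. We show that both errors together cost no more than this constant, at any sampling fraction and with take-all units.

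Learning an efficient design from an earlier *randomized* wave is well established; see Hahn, Hirano and Karlan (2011), Kluger and Bates (2026), and Li and Simchi-Levi (2026). Theorem 3 uses that idea. Theorem 1 needs no such wave.

## 3 Proposed method

Fix a budget $n<N_1$.

**Step 1.** From $S_{np}$, compute estimates $\hat m_i$ and $\hat s_i>0$ for $i\in U_1$. The standard deviations are needed only up to a common factor.

**Step 2.** Draw a Poisson sample $S_p\subset U_1$ with

$$
\pi_i=\min(1,\hat s_i/\lambda),\qquad \lambda\text{ chosen so that }\sum_i\pi_i=n. \tag{3}
$$

This is the design of CBK, with take-all units allowed.

Put $w_i=1/\pi_i-1$ and $\mathbf u_i=(\mathbf x_i^\top,\hat m_i,\hat s_i)^\top$. We use CBK's separate generalized regression (GREG) estimator with regressors $\mathbf u_i$ and weights $q_i=w_i/\pi_i$:

$$
\hat Y_{\rm sep}=\sum_{i\in S_{np}}y_i+\sum_i\mathbf u_i^\top\hat{\mathbf B}+\sum_{i\in S_p}\frac{y_i-\mathbf u_i^\top\hat{\mathbf B}}{\pi_i},\qquad
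\hat{\mathbf B}=\Big(\sum_{i\in S_p}q_i\mathbf u_i\mathbf u_i^\top\Big)^{+}\sum_{i\in S_p}q_i\mathbf u_iy_i .
$$

Here $+$ denotes the Moore–Penrose inverse. These weights give the design-optimal coefficient of Montanari (1987). The regressor $\hat s_i$ absorbs any selection bias that is a common multiple of the standard deviation.

As in CBK, this estimator is assessed through its linearized design variance, whose expectation is

$$
\mathrm{AV}_{\rm lin}=E\,\min_{\mathbf B}\sum_iw_i(y_i-\mathbf u_i^\top\mathbf B)^2. \tag{4}
$$

To obtain statements about the exact variance, we also use

$$
\hat Y_{\rm loo}=\sum_{i\in S_{np}}y_i+\sum_i\hat y_i+\sum_{i\in S_p}\frac{y_i-\hat y_i}{\pi_i}, \tag{5}
$$

where

$$
\hat y_i=\hat m_i+\mathbf u_i^\top\Big(\sum_{j\in U_1}w_j\mathbf u_j\mathbf u_j^\top\Big)^{+}\sum_{j\in S_p\setminus\{i\}}q_j\mathbf u_j(y_j-\hat m_j).
$$

Under the design, $\hat y_i$ is independent of the selection of unit $i$, so (5) is exactly unbiased. Related leave-one-out constructions appear in Sanguiao Sande and Zhang (2021) and Lu, Yang and Wang (2023).

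## 4 Estimation details

**Variance function estimation.** Any uniformly consistent pilot fit may be used. For the power model, let $\hat m_i=\mathbf x_i^\top\hat{\boldsymbol\beta}$ be the ordinary least squares fit on $S_{np}$. Let $\hat l_i$ be $\log\hat m_i$ minus its pilot average. Take $\hat s_i=\hat m_i^{\hat\gamma/2}$, where $\hat\gamma$ minimizes the convex function

$$
F(\tilde\gamma)=\frac1{n_{np}}\sum_{i\in S_{np}}(y_i-\hat m_i)^2\exp(-\tilde\gamma\,\hat l_i). \tag{6}
$$

This is the Gaussian pseudo-likelihood estimator (Davidian and Carroll, 1987). If it is undefined, set $\hat s_i=1$.

*Remark 1.* CBK instead regress log squared residuals on $\log\hat m_i$. That fit needs more than their stated assumptions, even under homogeneity. Let $x_i$ equal $1$ or $2$ equally often, let $y_i=x_i(1+\varepsilon_i)$ with symmetric $\varepsilon_i$, and select the pilot completely at random. Take $\varepsilon_i^2=1$ when $x_i=1$, and take $\varepsilon_i^2$ equal to $1/5$ or $9/5$ with equal probabilities when $x_i=2$. The variance is $x_i^2$, but the ratio of the two fitted variances tends to $4\sqrt{9/25}=12/5$ instead of $4$. The limiting design is then not optimal.

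**A two-wave version.** If fieldwork can be split, partition $U_1$ into $L$ cells and choose $n_0<n$ and $M\ge1$. For $\theta=(\alpha_\ell,b_\ell)_{\ell\le L}$ and a unit $i$ in cell $\ell$, define

$$
g_i(\theta)=\hat m_i+\alpha_\ell\hat s_i,\qquad \pi_i(\theta)=\min\Big\{1,\frac{n\hat s_i}{N_1b_\ell}\Big\}, \tag{7}
$$

with $\pi_i(\theta)=1$ if $b_\ell=0$. Let $\Theta$ consist of those $\theta$ with $|\alpha_\ell|\le M$, $0\le b_\ell\le M$ and $\sum_i\pi_i(\theta)\le n-n_0$.

Draw a Bernoulli sample $S_0\subset U_1$ with rate $n_0/N_1$, and let $\hat\theta$ minimize over $\Theta$

$$
\hat R(\theta)=\frac{N_1}{n_0}\sum_{i\in S_0}\Big\{\frac1{\pi_i(\theta)}-1\Big\}\{y_i-g_i(\theta)\}^2. \tag{8}
$$

Then draw a Poisson sample $S_1\subset U_1\setminus S_0$ with probabilities $\pi_i(\hat\theta)$ and report

$$
\hat Y_{\rm two}=\sum_{i\in S_{np}\cup S_0}y_i+\sum_{i\in U_1\setminus S_0}g_i(\hat\theta)+\sum_{i\in S_1}\frac{y_i-g_i(\hat\theta)}{\pi_i(\hat\theta)}.
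$$

Conditioning on $S_0$ shows that this strategy is unbiased with budget $n$.

## 5 Statistical properties

Section 5.1 gives the efficiency guarantee, and Section 5.2 shows that it cannot be improved. Section 5.3 treats the two-wave version.

### 5.1 Efficiency under nonignorable selection

We first record the accuracy of the pilot fit. It involves no assumption on the laws $Q_i$.

**Lemma 1 (Pilot fit).** *Suppose that, for all $i\in U$, $\|\mathbf x_i\|\le C$, $m_i=\mathbf x_i^\top\boldsymbol\beta\ge1/C$, $s_i^2=\sigma_0^2m_i^\gamma$, and $P_i$ has fourth moment at most $C$. Let $n_{np}\to\infty$. Suppose that the smallest eigenvalue of $n_{np}^{-1}\sum_{i\in S_{np}}\mathbf x_i\mathbf x_i^\top$ and the empirical variance of $\log m_i$ on $S_{np}$ stay bounded away from zero. Then the fit (6) satisfies*

$$
\max_i\big(|\hat m_i-m_i|+|\sigma_0\hat s_i-s_i|\big)=O_p(n_{np}^{-1/2}).
$$

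*Proof.* See Appendix A.2.

We regard a mean and a standard deviation as a point of $\mathbb H=\mathbb R\times(0,\infty)$. Equip $\mathbb H$ with the Poincaré metric $d$, defined by

$$
\cosh d\{(a,t),(a',t')\}=\frac{t^2+t'^2+(a-a')^2}{2tt'}. \tag{9}
$$

This metric is invariant under the maps $(a,t)\mapsto(m+sa,st)$ with $s>0$, and it is at least $|\log(t/t')|$. The *radius* of a compact set $K\subset\mathbb H$ is $\min_{z'}\max_{z\in K}d(z,z')$, and a minimizer is called a *center*. Write $\kappa_\rho=1/\cosh^2\rho$.

The next two lemmas connect this metric with selection and with sample size.

**Lemma 2 (Effect of selection).** *Let $P$ have finite positive variance, and let $dQ/dP$ take values in $[b,\Gamma b]$ for some $b>0$. Then the points of $\mathbb H$ given by $P$ and $Q$ are at distance at most $\frac12\log\Gamma$. Equality holds if $P$ is supported on two points, at which $dQ/dP$ equals $b$ and $\Gamma b$.*

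**Lemma 3 (Effective sample size).** *Let $0<n<N_1$, and suppose that $d\{(\mu_i,\sigma_i),(g_i,h_i)\}\le\rho$ for all $i\in U_1$. If $\pi_i=\min(1,h_i/\lambda)$ and $\sum_i\pi_i=n$, then*

$$
\sum_i\Big(\frac1{\pi_i}-1\Big)\big\{\sigma_i^2+(\mu_i-g_i)^2\big\}\le G(\kappa_\rho n). \tag{10}
$$

*Proof.* Both lemmas are proved in Appendix A.3.

Lemma 2 is an instance of the fact that positive linear maps do not increase Hilbert's projective metric (Birkhoff, 1957). The left side of (10) is the exact anticipated variance of the Poisson difference estimator with predictions $g_i$, so Lemma 3 is a finite-sample guarantee.

Define the standardized moments

$$
z_i=(a_i,t_i)=\Big(\frac{\mu_i-m_i}{s_i},\ \frac{\sigma_i}{s_i}\Big).
$$

**Theorem 1 (Efficiency of the estimated design).** *Assume:*

- *(A1) $|m_i|\le C$ and $1/C\le s_i\le C$ on $U_1$, the dimension of $\mathbf x_i$ is fixed, $n\to\infty$, and $n/N_1$ stays bounded away from one.*
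- *(A2) For some $k>0$, which may depend on the pilot, $\Delta=\max_i(|\hat m_i-m_i|+|k\hat s_i-s_i|)=o_p(1)$.*
- *(A3) For some fixed $z_0\in\mathbb H$ and $\rho\ge0$, which need not be known, $d(z_i,z_0)\le\rho$ for all $i\in U_1$.*

*Then, uniformly over all laws $Q_i$ satisfying (A3), the design (3) gives*

$$
\mathrm{AV}_{\rm lin}\le\{1+O_p(\rho\Delta+\Delta^2)\}\,G(\kappa_\rho n), \tag{11}
$$

$$
\mathrm{AV}(\hat Y_{\rm loo})\le\mathrm{AV}_{\rm lin}+O_p(n^{-1}+N_1^{-1/2})\,G(n). \tag{12}
$$

*In particular, the efficiency is at least $\kappa_\rho$. If $\rho=0$, then $\mathrm{AV}(\hat Y_{\rm loo})/G(n)\to1$ in probability.*

*Proof.* See Appendix A.4.

Homogeneity is the case $z_i=(0,1)$ for all $i$. There, Theorem 1 recovers the optimality asserted by CBK, and under Lemma 1 the relative excess in (11) is $O_p(1/n_{np})$. It also allows a vanishing sampling fraction. Its main consequences concern NMAR selection.

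**Corollary 1.** *Assume (A1) and (A2).*

*(a) Under (2), the efficiency is at least $4\Gamma/(1+\Gamma)^2$.*

*(b) Suppose that $(y_i-m_i)/s_i$ has the same fixed law $P_0$ under every $P_i$, and that*

$$
\omega_i(y)=\varphi\{(y-m_i)/s_i\}\,\psi_i(y).
$$

*Here $\varphi>0$ is any fixed function with $\int(1+\varepsilon^2)\varphi(\varepsilon)\,dP_0(\varepsilon)<\infty$, and only the factors $\psi_i$ are required to satisfy the bound in (2). Then the efficiency is at least $4\Gamma/(1+\Gamma)^2$. If each $\psi_i$ is constant in $y$, the design is Isaki–Fuller optimal.*

*Proof.* Apply Lemma 2 to the standardized laws. In (a), compare $Q_i$ with $P_i$, so that $z_0=(0,1)$. In (b), compare it with the law proportional to $\varphi\,dP_0$, and let $z_0$ be the point given by that law. In both cases (A3) holds with $\rho=\frac12\log\Gamma$, and then $\kappa_\rho=4\Gamma/(1+\Gamma)^2$. ∎

The guaranteed efficiency is $0.96$ at $\Gamma=1.5$, $8/9$ at $\Gamma=2$, and $0.75$ at $\Gamma=3$.

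As an example of (b), suppose that the pilot outcomes are $y_i=m_i\eta_i$ with positive, identically distributed $\eta_i$. Let the selection logit be an arbitrary function of $\mathbf x_i$ plus $\alpha\log y_i$. Both the mean and the variance generally differ between the strata. The design is nevertheless optimal for every $\alpha$ such that $(1+\eta_i^2)\eta_i^{-\alpha}$ has finite expectation in the pilot.

### 5.2 Minimax optimality of the probability sample design

Let $\mathcal Q_i$ be a class of possible laws for unit $i$, and let $K_i\subset\mathbb H$ be the set of their standardized moments. Below, $\sup_Q$ ranges over all choices $Q_i\in\mathcal Q_i$, $i\in U_1$.

A sequence of strategies *guarantees* efficiency $\kappa$ if $\sup_Q\mathrm{AV}/G(\kappa n)\le1+o_p(1)$. It is *asymptotically minimax* if no unbiased strategies with the same budget guarantee more. The competitors may know the $P_i$ and the classes $\mathcal Q_i$.

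**Theorem 2 (Lower bound for adaptive strategies).** *Assume (A1) and $\bar\pi:=n\max_is_i/\sum_is_i\le1/2$. Let the $K_i$ be compact, with the same fixed radius $\rho$ and a fixed common center $z_0=(a_0,t_0)$. Put $v=0$ if every $K_i$ contains the two points $(a_0,t_0e^{\pm\rho})$, and put $v=\tanh^2\rho$ otherwise. Then every unbiased strategy with budget $n$ satisfies*

$$
\sup_Q\frac{\mathrm{AV}(\hat Y)}{G(\kappa_\rho n)}\ \ge\ \frac{1-\bar\pi}{1-\bar\pi+v\bar\pi}-Cn^{-1/2}. \tag{13}
$$

*If (A2) also holds and $v\bar\pi\to0$, the strategy given by (3) and (5) is asymptotically minimax, and the minimax efficiency is $\kappa_\rho$.*

*Proof.* See Appendix A.5.

For the class of all laws satisfying (A3), we have $v=0$. Theorem 1 is thus sharp whenever $\bar\pi\le1/2$, including at positive limiting sampling fractions. For the sensitivity model we obtain the following.

**Corollary 2.** *Assume (A1) and (A2), and let $\mathcal Q_i$ consist of all laws allowed by (2).*

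*(a) Suppose that the standardized pilot law is a fixed $P_0$ for all units and that $n/N_1\to0$. Then the strategy given by (3) and (5) is asymptotically minimax for every $\Gamma\ge1$ and every $P_0$.*

*(b) If $y$ is binary and $n/N_1\to0$, the strategy is again asymptotically minimax. The minimax efficiency is exactly $4\Gamma/(1+\Gamma)^2$.*

*(c) Let $\bar\pi\le1/2$ and $\kappa>4\Gamma/(1+\Gamma)^2$. There is a bounded symmetric standardized pilot law for which no unbiased strategies guarantee efficiency $\kappa$.*

*Proof.* See Appendix A.6.

In the settings of (a) and (b), knowing $\Gamma$ or being able to sample adaptively does not improve the worst case. For arbitrary classes and sampling fractions, the solution is less explicit but is still a Poisson design.

**Proposition 1 (General classes).** *Assume (A1), fix $\kappa\in(0,1]$, and let the $K_i$ be any nonempty compact subsets of a fixed compact set in $\mathbb H$. There is a Poisson design with a difference estimator $\hat Y^*$, depending on $\kappa$ and on the $(m_i,s_i,K_i)$, that has budget $n$ and satisfies*

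$$
\sup_Q\{\mathrm{AV}(\hat Y^*)-G(\kappa n)\}\le\sup_Q\{\mathrm{AV}(\hat Y)-G(\kappa n)\}+CN_1^2n^{-3/2}
$$

*for every unbiased strategy with budget $n$. Hence it guarantees efficiency $\kappa$ whenever any such strategy does.*

*Proof.* The construction and proof are in Appendix A.7.

### 5.3 Full efficiency with two waves

Put $\hat z_i=((\mu_i-\hat m_i)/\hat s_i,\ \sigma_i/\hat s_i)$. Let $\hat\rho$ be the largest radius of the $L$ sets $\{\hat z_i:i\text{ in cell }\ell\}$.

**Theorem 3 (Two-wave design).** *Suppose that $Ey_i^4\le C$, $\sigma_i\ge1/C$, $|\hat m_i|\le C$ and $1/C\le\hat s_i\le C$ on $U_1$, and that $n/N_1$ stays bounded away from one. Let $n_0/n\to0$, $M\to\infty$ and $M^6L/n_0\to0$. Then*

$$
\mathrm{AV}(\hat Y_{\rm two})\le\Big\{1+O\Big(\frac{n_0}n+M^3\sqrt{L/n_0}\Big)\Big\}\,G(\kappa_{\hat\rho}\,n). \tag{14}
$$

*In particular:*

*(a) Under (A1)–(A3), the efficiency is at least $\kappa_\rho$.*

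*(b) Suppose that $\mu_i=\mu(\mathbf x_i)$ and $\sigma_i=\sigma(\mathbf x_i)$ for fixed continuous functions on a compact set. Suppose also that $\hat m_i$ and $\hat s_i$ are $C$-Lipschitz in $\mathbf x_i$, and that the largest cell diameter in $\mathbf x$ tends to zero. Then $\mathrm{AV}(\hat Y_{\rm two})/G(n)\to1$.*

*Proof.* See Appendix A.8.

Part (b) needs neither (2) nor a correct pilot model. Its conditions on $\hat m_i$ and $\hat s_i$ can be enforced by truncating the fitted parameters and predictions. It does not conflict with Theorem 2, whose least favorable mechanisms vary irregularly from unit to unit.

## 6 Conclusion

The pilot-based design does not need a common model for the two strata in order to be efficient. Its worst-case loss is governed by the radius of the set of standardized moments outside the pilot. The loss vanishes when selection acts in the same way on all standardized errors, and it is at most $\{(\Gamma-1)/(\Gamma+1)\}^2$ of the sample size under (2). This bound is sharp even among adaptive strategies.

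The results have two limits. The lower bounds concern design-unbiased strategies, as the Godambe–Joshi bound does. Also, at a positive sampling fraction, exact minimaxity of (3) is proved only when $v=0$ and $\bar\pi\le1/2$. Proposition 1 covers the remaining cases, but it requires the classes of possible laws to be specified.

## Appendix A: Proofs

### A.1 Auxiliary results

If $\pi_i=\min(1,h_i/\lambda)$ has total $n<N_1$, then $n\le\sum_ih_i/\lambda$. Consequently

$$
\lambda\le\frac1n\sum_ih_i,\qquad \pi_i\ge\frac n{N_1}\,\frac{\min_jh_j}{\max_jh_j}. \tag{15}
$$

**Lemma 4 (Change of budget).** *Let $\sigma_-\le\sigma_i\le\sigma_+$ and $0<n'\le n''$.*

*(i) $\sigma_-^2(N_1^2/n'-N_1)\le G(n')\le\sigma_+^2N_1^2/n'$.*

*(ii) $G(n'')\le(n'/n'')\,G(n')$.*

*(iii) For any $p_i\in(0,1]$,*

$$
G(n')\le\sum_i\Big(\frac1{p_i}-1\Big)\sigma_i^2+\Big(\frac{\sum_ip_i}{n'}-1\Big)_+\sum_i\frac{\sigma_i^2}{p_i}.
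$$

*(iv) If $n''\le N_1$, then $G(n')\le G(n'')+\sigma_+^2N_1^2(1/n'-1/n'')$.*

*Proof.* The lower bound in (i) follows from the Cauchy–Schwarz inequality, and the upper bound from using equal probabilities. For (ii), put $r=n''/n'$ and use $1/\min(1,rp)-1\le(1/p-1)/r$. For (iii), scale the $p_i$ down to total $n'$ if necessary. For (iv), apply (iii) to the optimal probabilities for $n''$. Comparison with equal probabilities shows that these satisfy $\sum_i\sigma_i^2/p_i\le\sigma_+^2N_1^2/n''$. ∎

The next lemma carries the Godambe–Joshi inequality over to adaptive selection. An asymptotic analogue for sequential experiments is studied by Li and Simchi-Levi (2026).

**Lemma 5.** *Every unbiased strategy with budget $n$ has $\mathrm{AV}(\hat Y)\ge G(n)$.*

*Proof.* Put $D=\hat Y-Y$ and assume $ED^2<\infty$. Let $e_i=y_i-\mu_i$, let $I_i$ indicate $i\in S_p$, and let $p_i=EI_i$. Then $\sum_ip_i\le n$.

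Changing $y_i$ alone does not affect the procedure until unit $i$ has been selected. Hence neither $I_i$ nor $(1-I_i)(D+e_i)$ depends on $y_i$. It follows that
$$E\{(1-I_i)De_i\}=-(1-p_i)\sigma_i^2.$$
Unbiasedness gives $E(De_i)=0$, so $E(I_iDe_i)=(1-p_i)\sigma_i^2$. In particular, $p_i>0$.

Put $Z=\sum_i(I_i/p_i-1)e_i$. Then $E(DZ)=\sum_i(1/p_i-1)\sigma_i^2$.

For $i\ne j$, the variable $I_ie_j$ does not depend on $y_i$, so $E(I_ie_ie_j)=0$. The event that both units are selected, with $i$ before $j$, does not depend on $y_j$. Splitting according to the order therefore gives $E(I_iI_je_ie_j)=0$. Thus the summands of $Z$ are orthogonal, and $EZ^2=\sum_i(1/p_i-1)\sigma_i^2=E(DZ)$. Finally, $E(D-Z)^2\ge0$ gives $ED^2\ge EZ^2\ge G(n)$. ∎

Write $G_\tau$ for (1) with $\sigma_i$ replaced by $\tau_i$.

**Lemma 6 (Mixtures).** *Draw pairs $(Q_i,p_i)$ independently from finitely supported distributions $\nu_i$. Suppose that $\sigma_i\le C$, $n'/(CN_1)\le p_i\le1$ and $\sum_iE_\nu p_i\le n'$. Put $\tau_i^2=E_\nu\sigma_i^2+\mathrm{Var}_\nu(\mu_i)$. Then every unbiased strategy with budget $n$ satisfies $E_\nu\mathrm{AV}(\hat Y)\ge G_\tau(n)$. Moreover,*

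$$
E_\nu G(n')\le\sum_iE_\nu\Big\{\Big(\frac1{p_i}-1\Big)\sigma_i^2\Big\}+CN_1^2n'^{-3/2}.
$$

*Proof.* After averaging over $\nu$, the $y_i$ are independent with variances $\tau_i^2$. Lemma 5 gives the first claim.

For the second, $\mathrm{Var}_\nu(\sum_ip_i)\le\sum_iE_\nu p_i^2\le n'$. Hence $E_\nu(\sum_ip_i/n'-1)_+\le n'^{-1/2}$. Apply Lemma 4(iii), noting that $\sum_i\sigma_i^2/p_i\le CN_1^2/n'$. ∎

### A.2 Proof of Lemma 1

Condition on the set $S_{np}$. The least squares estimator is unbiased with covariance $O(1/n_{np})$. Hence $\max_{i\in U}|\hat m_i-m_i|=O_p(n_{np}^{-1/2})$, and all $\hat m_i$ are positive with probability tending to one.

Let $l_i$ be $\log m_i$ minus its pilot average, and put

$$
\bar F(\tilde\gamma)=\frac1{n_{np}}\sum_{i\in S_{np}}s_i^2e^{-\tilde\gamma l_i}=\frac{c_0}{n_{np}}\sum_{i\in S_{np}}e^{(\gamma-\tilde\gamma)l_i}.
$$

The factor $c_0$ is bounded away from zero. The $l_i$ are bounded and centered, and their variance is bounded away from zero. Thus $\bar F'(\gamma)=0$ and $\bar F''\ge1/C$ on $[\gamma-1,\gamma+1]$.

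Replacing $\hat m_i$ and $\hat l_i$ by $m_i$ and $l_i$ changes $F'$ by $O_p(n_{np}^{-1/2})$, uniformly on this interval. At each point of the interval, the resulting average has expectation $\bar F'$ and variance at most $C/n_{np}$.

By Chebyshev's inequality, $F'(\gamma-An_{np}^{-1/2})<0<F'(\gamma+An_{np}^{-1/2})$ with probability arbitrarily close to one when $A$ and $n_{np}$ are large. Convexity gives $\hat\gamma-\gamma=O_p(n_{np}^{-1/2})$. The claim follows because $(m,\gamma)\mapsto m^{\gamma/2}$ is Lipschitz on compact sets with $m>0$. ∎

### A.3 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* By invariance, assume that $P$ has mean zero and variance one. Let $Q$ have mean $a$ and standard deviation $t$, and put

$$
\mathbf A=\begin{pmatrix}1&a\\a&a^2+t^2\end{pmatrix}.
$$

For $\mathbf v\in\mathbb R^2$, we have $\mathbf v^\top\mathbf A\mathbf v=E_Q(v_1+v_2y)^2$ and $\|\mathbf v\|^2=E_P(v_1+v_2y)^2$. Hence the eigenvalues $\lambda_1\ge\lambda_2$ of $\mathbf A$ lie in $[b,\Gamma b]$. By (9),

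$$
\cosh d\{(a,t),(0,1)\}=\frac{\operatorname{tr}\mathbf A}{2\sqrt{\det\mathbf A}}=\cosh\Big(\frac12\log\frac{\lambda_1}{\lambda_2}\Big).
$$

This proves the bound. On a two-point support, the indicator of either point is an affine function of $y$. The eigenvalues are then exactly $b$ and $\Gamma b$. ∎

*Proof of Lemma 3.* Put $c=\cosh\rho$. Dropping the index $i$, the hypothesis reads

$$
\sigma^2+h^2+(\mu-g)^2\le2c\sigma h. \tag{16}
$$

We claim that, for every $p\in(0,1]$,

$$
\Big(\frac1\pi-1\Big)\{\sigma^2+(\mu-g)^2\}+\lambda^2\pi\ \le\ \Big(\frac1p-1\Big)\sigma^2+c^2\lambda^2p. \tag{17}
$$

By the arithmetic–geometric mean inequality, the right side is at least $2c\lambda\sigma-\sigma^2$. There are three cases.

1. Suppose $h<\lambda$. Then $\pi=h/\lambda$, and the left side is at most $(\lambda/h)\{\sigma^2+(\mu-g)^2+h^2\}-\sigma^2$. By (16), this is at most $2c\lambda\sigma-\sigma^2$.
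2. Suppose $\sigma<\lambda\le h$. The left side is $\lambda^2$. By (16), $\lambda/\sigma+\sigma/\lambda\le h/\sigma+\sigma/h\le2c$. Hence $\lambda^2\le2c\lambda\sigma-\sigma^2$.
3. Suppose $\lambda\le\min(\sigma,h)$. The left side is $\lambda^2$, and the right side is at least $\lambda^2(1/p-1+p)\ge\lambda^2$.

Now sum (17) over $U_1$, using the probabilities $p_i$ that attain $G(n/c^2)$. Since $c^2\sum_ip_i\le n=\sum_i\pi_i$, we obtain (10). ∎

### A.4 Proof of Theorem 1

Write $z_0=(a_0,t_0)$. We work on the event that $\Delta$ is below a sufficiently small constant, which has probability tending to one. By (A1) and (A3), the points $(\mu_i,\sigma_i)$ lie in a fixed compact subset of $\mathbb H$. Lemma 4(i) gives $G(\kappa_\rho n)\ge G(n)\ge N_1^2/(Cn)$.

*The linearized variance.* Put $g_i=\hat m_i+a_0k\hat s_i$ and $h_i=t_0k\hat s_i$. By invariance, $(\mu_i,\sigma_i)$ is within distance $\rho$ of $(m_i+a_0s_i,\ t_0s_i)$. That point is within distance $C\Delta$ of $(g_i,h_i)$, because $d$ is comparable to Euclidean distance on compact sets. Therefore

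$$
d\{(\mu_i,\sigma_i),(g_i,h_i)\}\le\rho+C\Delta. \tag{18}
$$

The $h_i$ are proportional to the $\hat s_i$, so they generate the design (3). Also, $g_i=\mathbf u_i^\top\mathbf B$ for a vector $\mathbf B$ that is fixed given the pilot. Lemma 3 and Lemma 4(iv) yield

$$
\mathrm{AV}_{\rm lin}\le G(\kappa_{\rho+C\Delta}\,n)\le G(\kappa_\rho n)+C\frac{N_1^2}n\{\cosh^2(\rho+C\Delta)-\cosh^2\rho\}.
$$

The expression in braces is $O(\rho\Delta+\Delta^2)$. This proves (11).

*The exact variance.* Units with $\pi_i=1$ contribute no error and have $w_i=0$, so we omit them. Let $I_i$ indicate $i\in S_p$, and put

$$
\xi_i=\frac{I_i/\pi_i-1}{\sqrt{w_i}},\qquad r_i=\sqrt{w_i}\,(y_i-\hat m_i).
$$

Under the design, the $\xi_i$ are independent with mean zero and variance one. Let $\mathbf H$ be the orthogonal projection onto the column space of the matrix with rows $\sqrt{w_i}\,\mathbf u_i^\top$. Its rank $J$ is at most $\dim(\mathbf x_i)+2$. Let $\mathbf D$ be its diagonal part. Since $I_j/\pi_j=1+\sqrt{w_j}\,\xi_j$, definition (5) gives

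$$
\hat Y_{\rm loo}-Y=\sum_i\xi_i\{(\mathbf I-\mathbf H+\mathbf D)\mathbf r\}_i-\sum_{i\ne j}H_{ij}\sqrt{w_j}\,r_j\,\xi_i\xi_j .
$$

The variables $\xi_i$ and $\xi_i\xi_j$, $i<j$, are orthonormal, and $\sum_iH_{ij}^2=H_{jj}$. Hence

$$
E_p(\hat Y_{\rm loo}-Y)^2\le\|(\mathbf I-\mathbf H)\mathbf r+\mathbf D\mathbf r\|^2+2\sum_jH_{jj}w_jr_j^2.
$$

Because $\hat m_i$ is a regressor, $E\|(\mathbf I-\mathbf H)\mathbf r\|^2=\mathrm{AV}_{\rm lin}$. By (15), both $w_i$ and $Er_i^2$ are at most $CN_1/n$. Using $0\le H_{jj}\le1$ and $\sum_jH_{jj}=J$, we get

$$
\mathrm{AV}_{\rm lin}\le\frac{CN_1^2}n,\qquad E\|\mathbf D\mathbf r\|^2\le\frac{CJN_1}n,\qquad E\sum_jH_{jj}w_jr_j^2\le\frac{CJN_1^2}{n^2}.
$$

By the Cauchy–Schwarz inequality,
$$\mathrm{AV}(\hat Y_{\rm loo})\le\mathrm{AV}_{\rm lin}+C\frac{N_1^2}{n}\big(N_1^{-1/2}+n^{-1}\big),$$
which is (12). The constants depend only on those in (A1) and (A3), so both bounds are uniform. For $\rho=0$, Lemma 5 supplies the reverse inequality. ∎

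### A.5 Proof of Theorem 2

Put $c=\cosh\rho$.

*A least favorable distribution.* We construct a finitely supported distribution $\nu_i$ on $K_i$ such that

$$
E_\nu a_i=a_0,\qquad E_\nu\{t_i^2+(a_i-a_0)^2\}=t_0^2,\qquad E_\nu t_i=\frac{t_0}c,\qquad E_\nu t_i^2\ge(1-v)t_0^2. \tag{19}
$$

Consider the compact set of points $z=(a,t)\in K_i$ with $d(z,z_0)=\rho$. These points satisfy

$$
t^2+t_0^2+(a-a_0)^2=2ctt_0. \tag{20}
$$

For such a point, the gradient of $z'\mapsto\cosh d(z,z')$ at $z_0$ is

$$
\frac1t\Big(\frac{a_0-a}{t_0},\ \frac{t_0^2-t^2-(a-a_0)^2}{2t_0^2}\Big).
$$

Zero lies in the convex hull of these gradients. Otherwise, a small move of $z_0$ in a strictly separating direction would reduce the maximum distance to $K_i$, contradicting the definition of a center.

Take a finite convex combination of the gradients that equals zero. Divide each weight by the corresponding $t$ and renormalize. The resulting distribution satisfies the first two identities in (19). Averaging (20) gives the third. Jensen's inequality gives $E_\nu t_i^2\ge t_0^2/c^2=(1-\tanh^2\rho)t_0^2$.

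If $K_i$ contains $(a_0,t_0e^{\pm\rho})$, use these two points instead, with weights chosen so that $E_\nu t_i=t_0/c$. This is possible because $e^{-\rho}\le1/c\le e^\rho$. Averaging (20) gives $E_\nu t_i^2=t_0^2$, so (19) holds with $v=0$.

*The comparison.* Attach a law in $\mathcal Q_i$ to each support point. Put $T=\sum_is_i$ and $\phi=n\sum_is_i^2/T^2$, so that $\phi\le\bar\pi$. Define

$$
p_i=\frac{ns_i}T\cdot\frac{t_i}{ct_0}.
$$

Since $e^{-\rho}\le t_i/t_0\le e^\rho\le2c$ and $\bar\pi\le1/2$, we have $n/(CN_1)\le p_i\le1$. By (19), $\sum_iE_\nu p_i=\kappa_\rho n$ and $\tau_i=t_0s_i$. Also,

$$
\sum_iE_\nu\frac{\sigma_i^2}{p_i}=\frac{ct_0T}n\sum_is_iE_\nu t_i=\frac{t_0^2T^2}n,\qquad
\sum_iE_\nu\sigma_i^2\ge(1-v)\phi\,\frac{t_0^2T^2}n.
$$

Lemma 6 now gives

$$
E_\nu\mathrm{AV}(\hat Y)\ge\frac{t_0^2T^2}n(1-\phi),\qquad
E_\nu G(\kappa_\rho n)\le\frac{t_0^2T^2}n\big(1-\phi+v\phi+Cn^{-1/2}\big).
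$$

The supremum in (13) is at least the ratio of these two expectations. The function $(1-\phi)/(1-\phi+v\phi)$ is nonincreasing in $\phi$, so (13) follows.

Finally, let $v\bar\pi\to0$ and $\kappa>\kappa_\rho$. By (13) and Lemma 4(ii), $\sup_Q\mathrm{AV}/G(\kappa n)\ge\kappa/\kappa_\rho-o(1)$. Thus $\kappa$ cannot be guaranteed, while Theorem 1 guarantees $\kappa_\rho$. ∎

### A.6 Proof of Corollary 2

The densities $dQ_i/dP_i$ allowed by (2) are those with integral one and values in $[b,\Gamma b]$ for some $b\in[1/\Gamma,1]$. They form a weak-$*$ compact subset of $L^\infty(P_i)$, on which the first two moments are continuous. Hence each $K_i$ is compact.

(a) All the $K_i$ coincide and $\bar\pi\to0$, so Theorem 2 applies.

(b) By Lemma 2, $K_i$ lies within distance $\frac12\log\Gamma$ of $(0,1)$. The class contains the two laws that multiply and divide the pilot odds of $y_i=1$ by $\Gamma$. Their relative density takes two values with ratio $\Gamma^2$. By the equality case of Lemma 2, their distance is $\log\Gamma$. The triangle inequality shows that every $K_i$ has center $(0,1)$ and radius $\frac12\log\Gamma$. Apply Theorem 2.

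(c) Let $P_0$ put mass $r/2$ at each of $\pm r^{-1/2}$ and mass $1-r$ at zero. Multiply the masses at the nonzero points by $\Gamma$, or by $1/\Gamma$, and renormalize. Both resulting laws satisfy (2) and have mean zero. Their variances are

$$
t_+^2=\frac\Gamma{1-r+r\Gamma},\qquad t_-^2=\frac1{\Gamma(1-r)+r}.
$$

This two-element subclass has center $(0,\sqrt{t_+t_-})$, radius $\rho=\frac12\log(t_+/t_-)$, and $v=0$. As $r\to0$, the radius tends to $\frac12\log\Gamma$. Fix $r$ so small that $\kappa_\rho<\kappa$, and apply (13) and Lemma 4(ii). ∎

### A.7 Proof of Proposition 1

Put $n'=\kappa n$. By (15), there is a number $p_-\ge n'/(CN_1)$ such that, for every $Q$, the probabilities attaining $G(n')$ are at least $p_-$.

Consider distributions $\nu_i$ of $(z_i,p_i)$ on $K_i\times[p_-,1]$, subject to $\sum_iE_\nu p_i\le n'$. With $\tau_i$ as in Lemma 6, maximize

$$
\Psi(\nu)=G_\tau(n)-\sum_iE_\nu\{(1/p_i-1)\sigma_i^2\}.
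$$

The objective and the constraint depend continuously on the expectations of $\mu_i$, $\mu_i^2+\sigma_i^2$, $p_i$ and $(1/p_i-1)\sigma_i^2$. These expectations range over a compact convex set. A maximizer $\nu^*$ therefore exists, and by Carathéodory's theorem it can be taken finitely supported. By Lemma 6, every unbiased strategy with budget $n$ has

$$
\sup_Q\{\mathrm{AV}(\hat Y)-G(n')\}\ge\Psi(\nu^*)-CN_1^2n^{-3/2}.
$$

Let $\pi_i^*$ attain $G_\tau(n)$ at $\nu^*$, and put $g_i=E_{\nu^*}\mu_i$. Let $\hat Y^*$ be the difference estimator with predictions $g_i$ under Poisson sampling with probabilities $\pi_i^*$. The minimizer $\pi^*$ is unique by strict convexity. By the envelope theorem, $G_\tau(n)$ is differentiable in $(\tau_i^2)$ with gradient $(1/\pi_i^*-1)$.

Fix any $Q$. Move $\nu^*$ linearly toward the point masses at its moments $z_i$ and at its optimal probabilities for budget $n'$. This path is feasible. At its start, $\tau_i^2$ has derivative $\sigma_i^2+(\mu_i-g_i)^2-\tau_i^2$. The derivative of $\Psi$ is therefore

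$$
\sum_i\Big(\frac1{\pi_i^*}-1\Big)\{\sigma_i^2+(\mu_i-g_i)^2\}-G(n')-\Psi(\nu^*).
$$

It is nonpositive, so $\mathrm{AV}(\hat Y^*)-G(n')\le\Psi(\nu^*)$. This proves the inequality. The last assertion follows because $G(n')$ is of exact order $N_1^2/n$, uniformly in $Q$. ∎

### A.8 Proof of Theorem 3

Let $R(\theta)=\sum_i\{1/\pi_i(\theta)-1\}\{y_i-g_i(\theta)\}^2$. Given the outcomes and $S_0$, the variance of $\hat Y_{\rm two}$ is the same sum over $U_1\setminus S_0$, evaluated at $\hat\theta$. It is thus at most $R(\hat\theta)$. For any fixed $\theta^\circ\in\Theta$, it follows that

$$
\mathrm{AV}(\hat Y_{\rm two})\le ER(\theta^\circ)+2E\sup_\Theta|\hat R-R|. \tag{21}
$$

*The first term.* Let $(a^\circ_\ell,t^\circ_\ell)$ be a center of the points $\hat z_i$ in cell $\ell$. The $\hat z_i$ lie in a fixed compact set. Hence $\hat\rho$ is bounded, and the centers also lie in a fixed compact set.

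For $i$ in cell $\ell$, put $h_i=t^\circ_\ell\hat s_i$, and choose $\lambda$ so that $\sum_i\min(1,h_i/\lambda)=n-n_0$. Define $\theta^\circ$ by $\alpha_\ell=a^\circ_\ell$ and $b_\ell=n\lambda/(N_1t^\circ_\ell)$, so that $\pi_i(\theta^\circ)=\min(1,h_i/\lambda)$. By (15), $b_\ell\le C$, and so $\theta^\circ\in\Theta$ once $M$ is large. Lemmas 3 and 4(iv) give

$$
ER(\theta^\circ)\le G\{\kappa_{\hat\rho}(n-n_0)\}\le G(\kappa_{\hat\rho}\,n)+C\,\frac{N_1^2}n\,\frac{n_0}n .
$$

*The second term.* Put $\zeta_i=(N_1/n_0)\mathbf 1\{i\in S_0\}-1$. These variables are independent of each other and of the outcomes, with mean zero and variance at most $N_1/n_0$. For $i$ in cell $\ell$,

$$
\frac1{\pi_i(\theta)}-1=\int_0^{b_\ell}f_i(b)\,db,\qquad f_i(b)=\frac{N_1}{n\hat s_i}\,\mathbf 1\Big\{b>\frac{n\hat s_i}{N_1}\Big\}\le\frac{CN_1}n.
$$

Expand the square in (8). Uniformly on $\Theta$, the contribution of cell $\ell$ to $|\hat R-R|$ is at most

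$$
\sum_{j=0}^2\binom2jM^j\int_0^M\Big|\sum_{i\text{ in cell }\ell}\zeta_if_i(b)\,\hat s_i^{\,j}(y_i-\hat m_i)^{2-j}\Big|\,db .
$$

If the cell has $N_{(\ell)}$ units, the fourth moment bound shows that each inner sum has second moment at most $C(N_1/n)^2N_{(\ell)}N_1/n_0$. Since $\sum_\ell N_{(\ell)}^{1/2}\le(LN_1)^{1/2}$,

$$
E\sup_\Theta|\hat R-R|\le CM^3\,\frac{N_1^2}n\sqrt{L/n_0}.
$$

Together with (21) and Lemma 4(i), this proves (14).

For (a), inequality (18) and invariance place all $\hat z_i$ within distance $\rho+C\Delta$ of $(ka_0,kt_0)$. Hence $\hat\rho\le\rho+o_p(1)$. For (b), uniform continuity gives $\hat\rho\to0$. Lemma 4(iv) yields the upper bounds in both parts, and Lemma 5 gives the lower bound in (b). ∎
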